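\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nt}{\mathcal{N}_\Sigma(t)}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\HS}{{\mathcal{L}^2}}
\newcommand{\OP}{{\mathcal{L}^\infty}}
\newcommand{\sigh}{\widehat{\Sigma}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Statistical Optimality of Nystr\"om Kernel PCA}
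\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nystr\"om method lowers the cost of kernel principal component analysis (KPCA) by confining the principal components to a subspace generated by a subsample. Sterge and Sriperumbudur proved that, for a large enough subsample, centered Nystr\"om KPCA obeys the same reconstruction error bound as exact KPCA. Their proof combines several operator-norm concentration inequalities, including one for U-statistics, with Nystr\"om projection estimates and eigenvalue perturbation. In this work, we derive their theorem from Bernstein's inequality in a Hilbert space and one use of the Cauchy--Schwarz inequality. The argument also improves the constants, drops the assumptions on ranks and multiplicities, and removes a logarithmic factor from the required subsample size.
\end{abstract}
\setlength{\parskip}{4pt}

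\section{Introduction}
Kernel PCA \citep{Scholkopf-98} maps the data into a reproducing kernel Hilbert space (RKHS) and projects them onto the leading $\ell$ eigenfunctions of their covariance operator $\Sigma$. Its empirical version (EKPCA) estimates $\Sigma$ from $n$ observations, which leads to an $n\times n$ eigenvalue problem. Nystr\"om KPCA (NY-EKPCA) optimizes the same objective over a subspace generated by $m$ of the observations, in time $O(nm^2)$.

The main theorem of \citet[Theorem 4.1]{SS} states that both methods have reconstruction error of order
\[
\Nt(\lambda_{\ell+1}+t)+\frac1n,\qquad \Nt:=\tr\left(\Sigma(\Sigma+tI)^{-1}\right),
\]
once $n$ and $m$ are at least of order $\frac1t\log\frac1t$. Here $(\lambda_i)_i$ are the eigenvalues of $\Sigma$. (Statements and numbering from that paper refer to its arXiv version.) The proof bounds the error by $\Nt$ times an operator norm. To control this norm, it uses a Bernstein inequality for operator-valued U-statistics, an operator Bernstein bound for the uncentered covariance, the projection lemma of \citet{Rudi-15}, a centered version of that lemma, and a perturbation bound for the eigenvalues of Gram matrices. A vector concentration inequality then handles the empirical mean.

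We show that the last of these tools suffices. Up to an additive constant, the reconstruction error of a projector of given rank is its squared distance to a fixed operator in a weighted Hilbert--Schmidt norm. Replacing one projector by another that captures more empirical variance increases this distance by at most the covariance estimation error, measured in the dual norm. NY-EKPCA is reached from population KPCA by two such replacements, through KPCA on the subsample.

\subsection{Contributions}
\noindent\emph{(i)} In Section~\ref{sec:H}, we state the main theorem of \citet{SS} in a stronger form, with smaller constants and the single size condition $m\ge\frac{140\kappa}{t}\log\frac2\delta$. Its proof (Section~\ref{sec:mainproof}) uses no operator-norm concentration, no theory of U-statistics and no estimate of an empirical eigenvalue. Two logarithms in the original hypotheses depend on the scale of the kernel. They require a normalization, without which the original statement is false (Remark~\ref{rem:compare}).

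\noindent\emph{(ii)} In Section~\ref{sec:L2}, we recover the companion bound in the $L^2(\Pb)$-norm, again without operator Bernstein inequalities. This is a separate argument, on which the main theorem does not depend.

\subsection{Related Work}
The proof of \citet{SS} extends the operator-norm analyses of uncentered EKPCA by \citet{Rudi-13} and of uncentered NY-EKPCA by \citet{Sterge-20}. We instead treat PCA as empirical risk minimization, following \citet{Shawe-Taylor-05} and \citet{Blanchard-07}. The closest argument to ours is Proposition 2.2 of \citet{Reiss-20}, which applies Cauchy--Schwarz to the basic inequality of risk minimization and closes the resulting recursion using an eigengap. That paper and \citet{Milbradt-20} also use weighted Hilbert--Schmidt norms and comparison at a reduced rank, for sub-Gaussian data, together with operator-norm and eigenvalue concentration. Our addition is to close the recursion with the completed square of ridge regression. This needs neither a gap nor those concentration results, and it gives an inequality that can be chained.

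The concentration estimate we use is a routine one from kernel regression \citep{Caponnetto-07,Lin-17}. Nystr\"om PCA has been compared with PCA on the subsample by \citet{Hallgren-21} and, in terms of Gram matrices, by \citet{Pourkamali-17}.

For the $L^2(\Pb)$ bound, we add the subsample points one at a time and track the expected decrease of the residual. This technique comes from the analysis of randomly pivoted Cholesky \citep{Chen-25}, for which \citet{Epperly-26} gives spectral-norm bounds. The trace of a spectrally truncated residual, which is our potential in Lemma~\ref{lem:residual}, is used for that algorithm in the preprint \citet{KI}.

\section{Definitions and Notation}
We write $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. For $f,g$ in a Hilbert space $\Hk$, $f\otimes g$ is the operator $h\mapsto\inner{g}{h}_\Hk f$. The Hilbert--Schmidt and operator norms are $\norm{\cdot}_\HS$ and $\norm{\cdot}_\OP$. All projectors are orthogonal, and $\Proj_r$ is the set of those of rank at most $r$.

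For a positive trace class operator $A$, $P^r(A)$ is the projector onto its leading $r\wedge\mathrm{rank}(A)$ eigenvectors. Ties are broken by any measurable rule that depends neither on $r$ nor on the scale of $A$. Thus the range of $P^r(A)$ lies in that of $A$ and grows with $r$. Ky Fan's maximum principle states that
\begin{equation}\label{eq:fan}
\tr(P^r(A)A)\ge\tr(PA)\qquad\text{for all }P\in\Proj_r.
\end{equation}

\section{Kernel PCA and its Nystr\"om Variation}
\begin{assumption}\label{ass}
$\Hk$ is a separable RKHS of real functions on a measurable space $\X$. Its feature map $x\mapsto k(\cdot,x)$ is measurable, and $\kappa:=\sup_{x\in\X}k(x,x)<\infty$.
\end{assumption}

\subsection{Population and Empirical Kernel PCA}
Let $X,X_1,\ldots,X_n$ be independent with law $\Pb$, and let $m_\Pb=\E k(\cdot,X)$. Define
\[
\xi=k(\cdot,X)-m_\Pb,\qquad \xi_i=k(\cdot,X_i)-m_\Pb,\qquad \bar\xi_q=\frac1q\sum_{i=1}^q\xi_i.
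\]
The covariance operator $\Sigma=\E[\xi\otimes\xi]$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if its rank is finite. Note that $\norm{\xi}_\Hk\le2\sqrt\kappa$ and $\tr\Sigma\le\kappa$. KPCA uses the projector $P^\ell(\Sigma)$, and EKPCA uses $P^\ell(\sigh)$, where
\[
\sigh=\frac1{2n(n-1)}\sum_{i\ne j}\left(k(\cdot,X_i)-k(\cdot,X_j)\right)\otimes\left(k(\cdot,X_i)-k(\cdot,X_j)\right).
\]
Expanding the sum gives $\sigh=\frac n{n-1}S_n$, where
\begin{equation}\label{eq:S}
S_q:=\frac1q\sum_{i=1}^q(\xi_i-\bar\xi_q)\otimes(\xi_i-\bar\xi_q)=\frac1q\sum_{i=1}^q\xi_i\otimes\xi_i-\bar\xi_q\otimes\bar\xi_q.
\end{equation}
In particular, $P^\ell(\sigh)=P^\ell(S_n)$.

\subsection{The Nystr\"om Approximation}
Choose $m\le n$ of the observations uniformly without replacement, independently of the data. Relabeling does not change the law of the sample, so we take them to be $X_1,\ldots,X_m$. Let $\bar P_m$ be the projector onto
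\[
\bar\Hk_m:=\mathrm{span}\{k(\cdot,X_i)-k(\cdot,X_j):i,j\le m\}=\mathrm{ran}(S_m).
\]
NY-EKPCA maximizes $\inner{f}{\sigh f}_\Hk$ over successive orthonormal $f\in\bar\Hk_m$, so its projector is $P^\ell_{nys}(\sigh):=P^\ell(\bar P_m\sigh\bar P_m)$. If the range of $P$ lies in $\bar\Hk_m$, then $\tr(P\bar P_m\sigh\bar P_m)=\tr(P\sigh)$. Hence \eqref{eq:fan} yields
\begin{equation}\label{eq:fannys}
\tr(P^r_{nys}(\sigh)S_n)\ge\tr(PS_n)\qquad\text{for all }P\in\Proj_r\text{ with range in }\bar\Hk_m.
\end{equation}

\section{Subsample Size vs.\ Statistical Accuracy: Main Results}
\subsection{Reconstruction error in $\Hk$-norm}\label{sec:H}
A new point is centered with the empirical mean $\widehat m_\Pb=\frac1n\sum_ik(\cdot,X_i)$, which gives $k(\cdot,X)-\widehat m_\Pb=\xi-\bar\xi_n$. With expectations taken over $X$ only, the reconstruction errors of \citet{SS} are
\begin{align*}
R^\ell(\Sigma)&=\E\norm{\xi-P^\ell(\Sigma)\xi}_\Hk^2,\\
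R^\ell(\sigh)&=\E\norm{\xi-P^\ell(\sigh)(\xi-\bar\xi_n)}_\Hk^2,\\
R^\ell_{nys}(\sigh)&=\E\norm{\xi-P^\ell_{nys}(\sigh)(\xi-\bar\xi_n)}_\Hk^2.
\end{align*}
The main theorem, proved in Section~\ref{sec:mainproof}, is as follows.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass} holds. Let $\ell\ge1$, $0<\delta<1$ and $0<t\le\norm{\Sigma}_\OP$.
\begin{itemize}
\item[(i)] $R^\ell(\Sigma)=\sum_{i>\ell}\lambda_i$.
\item[(ii)] If $n\ge\frac{140\kappa}t\log\frac2\delta$, then
\[
\Pb^n\left\{\sum_{i>\ell}\lambda_i\le R^\ell(\sigh)\le3\Nt(\lambda_{\ell+1}\vee t)+\frac{3\kappa\log\frac2\delta}n\right\}\ge1-2\delta.
\]
\item[(iii)] If $n\ge m\ge\frac{140\kappa}t\log\frac2\delta$, then
\[
\Pb^n\left\{\sum_{i>\ell}\lambda_i\le R^\ell_{nys}(\sigh)\le4\Nt(\lambda_{\ell+1}\vee t)+\frac{3\kappa\log\frac2\delta}n\right\}\ge1-4\delta.
\]
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
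\emph{(i)} Theorem 4.1 of \citet{SS} has the same part (i) and the same lower bounds. Its upper bounds are
\begin{equation}\label{eq:old}
3\Nt(\lambda_{\ell+1}+t)+\frac{32\kappa\log\frac2\delta}n\qquad\text{and}\qquad6\Nt(\lambda_{\ell+1}+9t)+\frac{32\kappa\log\frac2\delta}n,
\end{equation}
with probabilities $1-5\delta$ and $1-11\delta$. These conclusions follow from ours. Its hypotheses include $t\le\norm\Sigma_\OP$ and, for parts (ii) and (iii) respectively,
\begin{equation}\label{eq:oldcond}
n\ge\frac{140\kappa}t\log\frac{16\kappa n}\delta\qquad\text{and}\qquad m\ge\frac{140\kappa}t\log\frac8{t\delta}.
\end{equation}
The first implies our condition whenever $8\kappa n\ge1$, and the second does so whenever $t\le4$. Both provisos are automatic under the normalization $\kappa=1$. None of the further hypotheses of that theorem is needed.

\noindent\emph{(ii)} Some such normalization is unavoidable. Replacing $(k,t)$ by $(ck,ct)$ multiplies the errors and the bounds \eqref{eq:old} by $c$, but it can make either logarithm in \eqref{eq:oldcond} negative. Proposition~\ref{prop:scale} shows that both original bounds can then fail. The hypotheses of Theorem~\ref{thm:main} are invariant under this scaling, and the theorem holds for every $\kappa$.

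\noindent\emph{(iii)} Our proofs remain valid if NY-EKPCA optimizes over any closed subspace containing $\bar\Hk_m$. This covers $\mathrm{span}\{k(\cdot,X_i):i\le m\}$, the space to which the matrix formula in Proposition 3.2 of \citet{SS} corresponds.
\end{remark}

\begin{corollary}[Polynomial decay of eigenvalues]\label{cor:poly}
Suppose Assumption~\ref{ass} holds and $\underline Ai^{-\alpha}\le\lambda_i\le\bar Ai^{-\alpha}$ with $\alpha>1$ and $\underline A>0$. If $0<\delta<1$ and $n\ge m\ge\frac{140\kappa}{\lambda_1}\log\frac2\delta$, then with probability at least $1-4\delta$,
\[
\ell^{1-\alpha}\lesssim R^\ell_{nys}(\sigh)\lesssim\ell^{1-\alpha}+\left(\frac{\log\frac2\delta}m\right)^{1-\frac1\alpha},
\]
where $\lesssim$ hides constants depending only on $\alpha,\underline A,\bar A$ and $\kappa$. The case $m=n$ is EKPCA.
\end{corollary}

\begin{remark}
Let $\ell=n^{\theta/\alpha}$. For $\theta<1$, NY-EKPCA attains the population rate $n^{-\theta(1-1/\alpha)}$ once $m\gtrsim n^\theta$, whereas Corollary 4.2 of \citet{SS} asks for $m\gtrsim n^\theta\log n$. For $\theta\ge1$ and $m\gtrsim n$, the rate $(\log n/n)^{1-1/\alpha}$ given there improves to $n^{-(1-1/\alpha)}$.
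\end{remark}

\subsection{Reconstruction error in $L^2(\Pb)$-norm}\label{sec:L2}
To compare NY-EKPCA with random features, \citet{SS} also consider
\[
T^\ell_{nys}(\sigh)=\E\norm{\mathfrak I\xi-\mathfrak IP^\ell_{nys}(\sigh)(\xi-\bar\xi_n)}^2_{L^2(\Pb)},\qquad\mathfrak If:=f-\int f\,d\Pb.
\]
The next result, proved in Section~\ref{sec:L2proof}, implies their Theorem 4.4 for $\kappa=1$, and indeed for all $\kappa\le4$.

\begin{theorem}\label{thm:L2}
In the setting of Theorem~\ref{thm:main}, if $n\ge m\ge\frac{140\kappa}t\log\frac{2\kappa}{t\delta}$, then
\[
\Pb^n\left\{\sum_{i>\ell}\lambda_i^2\le T^\ell_{nys}(\sigh)\le36\Nt(\lambda_{\ell+1}+4t)^2+\frac{32\kappa^2\log\frac2\delta}n\right\}\ge1-3\delta.
\]
\end{theorem}

\section{Discussion}
The reconstruction error in $\Hk$ is a trace, so there is no need to control the empirical covariance uniformly over all directions. That uniform control is the source of both the operator inequalities and the factor $\log\frac1t$ in the earlier proof.

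Our argument also shows what the theorem does not capture. It uses only the fact that NY-EKPCA explains at least as much of the sample variance as the principal subspace of the subsample does. That subspace already satisfies the same bound, so measuring the benefit of the other $n-m$ observations requires a finer estimate. We have not treated leverage score sampling, under which the subsample is no longer an i.i.d.\ sample from $\Pb$.

\section{Proofs}
Throughout, $\Sigma_t=\Sigma+tI$, $N=\Nt$ and $L=\log\frac2\delta$. Since $t\le\lambda_1$, we have $t\le\kappa$ and $N\ge\frac12$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
For a projector $P$, put $\rho(P)=\tr((I-P)\Sigma)$. By Pythagoras' theorem,
\begin{equation}\label{eq:split}
\E\norm{\xi-P(\xi-\bar\xi_n)}_\Hk^2=\rho(P)+\norm{P\bar\xi_n}_\Hk^2.
\end{equation}
Also $R^\ell(\Sigma)=\rho(P^\ell(\Sigma))=\sum_{i>\ell}\lambda_i$, which by \eqref{eq:fan} is the minimum of $\rho$ on $\Proj_\ell$. This proves (i) and both lower bounds. For the upper bounds, set
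\[
s=\lambda_{\ell+1}\vee t,\qquad r=\#\{i:\lambda_i>s\}\le\ell,\qquad\varepsilon_q=\norm{\Sigma_t^{-1/2}(\Sigma-S_q)}_\HS.
\]

\noindent\emph{Step 1: Comparing two projectors.} Let $P\in\Proj_r$. Expanding the square and using $\Sigma^2\Sigma_t^{-1}=\Sigma-t\Sigma\Sigma_t^{-1}$, we get
\begin{align}
\norm{P\Sigma_t^{1/2}-\Sigma\Sigma_t^{-1/2}}_\HS^2&=\tr(P\Sigma_t)-2\tr(P\Sigma)+\tr\Sigma-tN\nonumber\\
&\le\rho(P)+t(r-N)=:D(P)^2,\label{eq:square}
\end{align}
where $D(P)\ge0$. We claim that for $P,Q\in\Proj_r$,
\begin{equation}\label{eq:key}
\tr(QS_q)\ge\tr(PS_q)\quad\Longrightarrow\quad D(Q)\le D(P)+\varepsilon_q.
\end{equation}
Indeed, the hypothesis, Cauchy--Schwarz, and the triangle inequality with \eqref{eq:square} give in turn
\begin{align*}
D(Q)^2-D(P)^2=\tr((P-Q)\Sigma)&\le\tr((P-Q)(\Sigma-S_q))\\
&\le\norm{(P-Q)\Sigma_t^{1/2}}_\HS\,\varepsilon_q\le(D(P)+D(Q))\,\varepsilon_q.
\end{align*}
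Dividing by $D(P)+D(Q)$ proves \eqref{eq:key}, which is trivial if this sum is zero.

\noindent\emph{Step 2: Concentration.} Let $q\ge140\kappa L/t$. We claim that with probability at least $1-2\delta$,
\begin{equation}\label{eq:conc}
\norm{\bar\xi_q}_\Hk^2\le\frac{3\kappa L}q\qquad\text{and}\qquad\varepsilon_q\le\frac13\sqrt{tN}.
\end{equation}
Since $L/q\le1/140$, the first bound follows from Bernstein's inequality (Lemma~\ref{lem:bern}) with $Z=k(\cdot,X)$ and $B=\sigma=\sqrt\kappa$. For the second, apply the same inequality to $Z=(\Sigma_t^{-1/2}\xi)\otimes\xi$ in the space of Hilbert--Schmidt operators. As $\norm Z_\HS=\norm{\Sigma_t^{-1/2}\xi}_\Hk\norm\xi_\Hk$ and $\E\norm{\Sigma_t^{-1/2}\xi}_\Hk^2=N$, we may take $B=4\kappa/\sqrt t$ and $\sigma^2=4\kappa N$. By \eqref{eq:S} and $N\ge\frac12$,
\[
\varepsilon_q\le\sqrt{\frac{8\kappa NL}q}+\frac{16\kappa L}{3q\sqrt t}+\frac{\norm{\bar\xi_q}_\Hk^2}{\sqrt t}\le0.24\sqrt{tN}+0.06\sqrt t\le\frac13\sqrt{tN}.
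\]

\noindent\emph{Step 3: Conclusion.} Since $\lambda_i>s\ge t$ for $i\le r$, and $\lambda_i\le s$ for $i>r$,
\[
D(P^r(\Sigma))^2=\sum_{i\le r}\frac{t^2}{\lambda_i+t}+\sum_{i>r}\frac{\lambda_i^2}{\lambda_i+t}\le sN.
\]
Moreover, $\rho(P)\le D(P)^2+sN$ on $\Proj_r$, and enlarging the range of $P$ cannot increase $\rho(P)$.

\noindent\emph{(ii)} Suppose \eqref{eq:conc} holds for $q=n$. By \eqref{eq:fan} and \eqref{eq:key}, $D(P^r(S_n))\le D(P^r(\Sigma))+\varepsilon_n\le\frac43\sqrt{sN}$. Hence
\[
\rho(P^\ell(\sigh))\le\rho(P^r(S_n))\le\left(\tfrac{16}9+1\right)sN\le3sN.
\]

\noindent\emph{(iii)} Suppose \eqref{eq:conc} holds for $q=n$ and for $q=m$, which happens with probability at least $1-4\delta$. The range of $P^r(S_m)$ lies in $\bar\Hk_m$. We may therefore apply \eqref{eq:key} first with \eqref{eq:fannys} and then with \eqref{eq:fan}:
\[
D(P^r_{nys}(\sigh))\le D(P^r(S_m))+\varepsilon_n\le D(P^r(\Sigma))+\varepsilon_m+\varepsilon_n\le\tfrac53\sqrt{sN}.
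\]
Hence $\rho(P^\ell_{nys}(\sigh))\le\rho(P^r_{nys}(\sigh))\le(\frac{25}9+1)sN\le4sN$.

In both cases, \eqref{eq:split} and the first bound in \eqref{eq:conc} complete the proof.\qed

\subsection{Proof of Corollary~\ref{cor:poly}}
The lower bound is $\sum_{i>\ell}\lambda_i\gtrsim\ell^{1-\alpha}$. For the upper bound, apply Theorem~\ref{thm:main}(iii) with $t=\lambda_{\ell+1}\vee\frac{140\kappa L}m$. We have $N\le\int_0^\infty\frac{\bar A}{\bar A+tx^\alpha}\,dx\lesssim t^{-1/\alpha}$ and $3\kappa L/n\le t\le2tN$. Thus $R^\ell_{nys}(\sigh)\le6tN\lesssim t^{1-1/\alpha}$, which gives the claim.\qed

\subsection{Proof of Theorem~\ref{thm:L2}}\label{sec:L2proof}
Write $Q=P^\ell_{nys}(\sigh)$, $\tau^2=\sum_{i>\ell}\lambda_i^2$ and $\Delta=\norm{S_n-\Sigma}_\HS$. For a projector $W$, put
\[
h(W)=\norm{\Sigma^{1/2}W\Sigma^{1/2}}_\HS=\norm{W\Sigma W}_\HS.
\]
Since $\norm{\mathfrak If}_{L^2(\Pb)}^2=\inner f{\Sigma f}_\Hk$ and $\E\xi=0$,
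\[
T^\ell_{nys}(\sigh)=h(I-Q)^2+\norm{\Sigma^{1/2}Q\bar\xi_n}_\Hk^2.
\]
We use the Eckart--Young theorem: for positive trace class $A$, the operator $AP^\ell(A)$ is a best approximation to $A$ of rank at most $\ell$ in the Hilbert--Schmidt norm.

\noindent\emph{Lower Bound:} The operator $\Sigma^{1/2}Q\Sigma^{1/2}$ has rank at most $\ell$, so $h(I-Q)\ge\tau$.

\noindent\emph{Upper Bound:} With $W=\bar P_m-Q$, we have $h(I-Q)\le h(I-\bar P_m)+h(W)$. By Lemma~\ref{lem:residual} and the min--max principle, with probability at least $1-\delta$, the $i$th eigenvalue of $(I-\bar P_m)\Sigma(I-\bar P_m)$ is at most $\lambda_i\wedge2t$ for every $i$. Then
\[
h(I-\bar P_m)^2\le\sum_i(\lambda_i\wedge2t)^2\le6t^2N.
\]
Next, $WS_nW$ is the error of the best rank-$\ell$ approximation to $\bar P_mS_n\bar P_m$. Comparing with the approximation $\bar P_m\Sigma P^\ell(\Sigma)\bar P_m$ gives
\[
h(W)\le\norm{WS_nW}_\HS+\Delta\le\norm{S_n-\Sigma P^\ell(\Sigma)}_\HS+\Delta\le\tau+2\Delta.
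\]
As $\tau^2\le(\lambda_{\ell+1}+t)^2N$, it follows that $h(I-Q)\le\sqrt N(\lambda_{\ell+1}+4t)+2\Delta$.

To bound $\Delta$, let $a=\norm{m_\Pb}_\Hk/\sqrt\kappa\in[0,1]$ and note that $\E\norm\xi_\Hk^4\le\kappa^2(1+a)^2(1-a^2)\le\frac{27}{16}\kappa^2$. Apply Lemma~\ref{lem:bern} to $k(\cdot,X)$ and to $\xi\otimes\xi$. With probability at least $1-2\delta$, we get $\norm{\bar\xi_n}_\Hk^2\le3\kappa L/n$ and
\[
\Delta\le\kappa\sqrt{\frac{27L}{8n}}+\frac{25\kappa L}{3n}\le2.6\,\kappa\sqrt{\frac Ln}.
\]
The result follows from $(x+y)^2\le36x^2+\frac{36}{35}y^2$, $\norm\Sigma_\OP\le\kappa$ and $\frac{36}{35}(5.2)^2+3<32$.\qed

\appendix
\section{Technical Results}
Only the first result below, which is classical, is used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}[Bernstein's inequality in a Hilbert space; \citealp{Pinelis-94}]\label{lem:bern}
Let $Z,Z_1,\ldots,Z_q$ be i.i.d.\ in a separable Hilbert space, with $\norm Z\le B$ and $\E\norm Z^2\le\sigma^2$. Let $0<\delta<1$ and $L=\log\frac2\delta$. With probability at least $1-\delta$,
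\[
\left\lVert\frac1q\sum_{i=1}^qZ_i-\E Z\right\rVert\le\sigma\sqrt{\frac{2L}q}+\frac{4BL}{3q}.
\]
\end{lemma}
\begin{proof}
Put $a=2B$ and $b^2=q\sigma^2$. Theorem 3.4 of \citet{Pinelis-94} bounds the probability that $\norm{\sum_i(Z_i-\E Z)}\ge x$ by $2\exp(-\frac{b^2}{a^2}g(\frac{ax}{b^2}))$, where $g(v)=(1+v)\log(1+v)-v$. Since $g(v)\ge v^2/(2+2v/3)$, this is at most $\delta$ for $x=b\sqrt{2L}+2aL/3$.
\end{proof}

The next lemma is used for Theorem~\ref{thm:L2}.

\begin{lemma}\label{lem:residual}
Under Assumption~\ref{ass}, for $0<t\le\kappa$,
\[
\Pb^n\left\{\norm{(I-\bar P_m)\Sigma(I-\bar P_m)}_\OP>2t\right\}\le\frac\kappa t\exp\left(-\frac{(m-1)t}{4\kappa}\right).
\]
\end{lemma}
\begin{proof}
Let $A_j=(I-\bar P_j)\Sigma(I-\bar P_j)$, and let $G_j$ be the positive part of $A_j-tI$. This operator has finite rank and vanishes on $\bar\Hk_j$. Put $y=\xi_{j+1}-\xi_1$, and let $u$ be the normalization of $(I-\bar P_j)y$, or $u=0$ if that vector is zero. With $U=I-u\otimes u$, we have $A_{j+1}=UA_jU\preceq tI+UG_jU$. Taking the trace of this inequality over the range of $G_{j+1}$, and then using $\norm y_\Hk^2\le4\kappa$, gives
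\[
\tr G_{j+1}\le\tr(UG_jU)=\tr G_j-\inner u{G_ju}_\Hk\le\tr G_j-\frac{\inner y{G_jy}_\Hk}{4\kappa}.
\]
Given $X_1,\ldots,X_j$, the mean of $y\otimes y$ is $\Sigma+\xi_1\otimes\xi_1$. So the conditional mean of $\inner y{G_jy}_\Hk$ is at least $\tr(G_j\Sigma)=\tr(G_jA_j)\ge t\tr G_j$. Since $\tr G_1\le\kappa$, induction gives $\E\tr G_m\le\kappa(1-\frac t{4\kappa})^{m-1}$. Finally, $\norm{A_m}_\OP>2t$ implies $\tr G_m>t$, and Markov's inequality applies.
\end{proof}

The last result justifies Remark~\ref{rem:compare}(ii). Besides $t\le\norm\Sigma_\OP$ and the first condition in \eqref{eq:oldcond}, part (ii) of the original theorem assumes $n\ge2\log\frac2\delta$ and conditions of maximal rank and simple positive eigenvalues. Part (iii) adds the second condition in \eqref{eq:oldcond} and
\[
\frac{9\kappa}n\log\frac n\delta\le t\le\norm C_\OP,\qquad m\ge\left(67\vee5\mathcal N_{C,\infty}(t)\right)\log\frac{4\kappa}{t\delta},
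\]
where $C=\Sigma+m_\Pb\otimes m_\Pb$ and $\mathcal N_{C,\infty}(t)=\sup_x\norm{(C+tI)^{-1/2}k(\cdot,x)}_\Hk^2$. Except for \eqref{eq:oldcond}, all of these are invariant under $(k,t)\mapsto(ck,ct)$.

\begin{proposition}\label{prop:scale}
Let $\delta=1/100$. For each bound in \eqref{eq:old}, there is an instance with an unnormalized kernel that satisfies the hypotheses just listed and violates the bound with probability greater than $1/2$.
\end{proposition}
\begin{proof}
Start from the linear kernel on the support of $X=(Y,V)$, with $Y$ as specified below. The vector $V$ is independent of $Y$ and uniform on a centered box in $\R^n$ that has distinct side lengths and lies in the ball of radius $\sqrt t$. In both examples $\kappa\le2$, and $\Sigma$ is block diagonal with simple positive eigenvalues. The conditions on sample ranks and multiplicities hold almost surely, because, given $(Y_i)_i$, they fail only on a proper algebraic set of values of $(V_i)_i$.

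\noindent\emph{EKPCA.} Let $Y$ be the $j$th basis vector of $\R^n$ with probability $p_j$, where the $p_j$ are distinct and $|np_j-1|\le1/n$. Take $\ell=n-1$ and $t=n^{-2}$. Then $\lambda_{\ell+1}\le t$ and $\Nt\le2n$, so the first bound in \eqref{eq:old} is $O(1/n)$. Each basis vector absent from the sample is orthogonal to the range of $\sigh$. Hence $R^\ell(\sigh)\ge\sum_{j\text{ absent}}p_j(1-p_j)$, which tends to $e^{-1}$ in probability. Fix a large $n$, and rescale by $c$ so small that the first logarithm in \eqref{eq:oldcond} is negative.

\noindent\emph{NY-EKPCA.} Let $Y=0$ with a small probability $p$, and $Y=1$ otherwise. Take $\ell=1$, $t=p/200$ and $m=\lceil67\log\frac8{t\delta}\rceil$. Then $\lambda_2\le t$, $\Nt\le2$ and $\mathcal N_{C,\infty}(t)\le3$, so the second bound in \eqref{eq:old} is at most $0.6p+O(1/n)$. The event $Y_1=\cdots=Y_m=1$ has probability $(1-p)^m$, which tends to $1$ as $p\to0$. On this event $\bar\Hk_m$ is orthogonal to the first coordinate, so $R^\ell_{nys}(\sigh)\ge p(1-p)$. Fix a small $p$, rescale by $c$ so large that the second logarithm in \eqref{eq:oldcond} is negative, and then take $n$ large.
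\end{proof}

\end{document}
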